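# Size-Independent Exactness of Sparse Sum-of-Squares Programming for Well-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed degree, a sparse sum-of-squares (SOS) relaxation grows only linearly with the problem. We ask when a fixed degree also suffices to certify global optimality. We consider polynomial programs, including mixed-integer ones, with bounded variables and with local terms of bounded degree, scope, and coefficients. We assume a bounded condition number $\kappa$: the multipliers at the minimizer are bounded and strictly complementary with a margin, and the augmented Lagrangian grows quadratically throughout a cube containing the feasible set. For cliques of bounded size with the running intersection property, the relaxation is then exact at a degree independent of the number of variables and cliques. If growth holds only up to an additive defect $\Delta$, the optimality gap is at most $2\Delta$. Running intersection is needed only after deleting a small random fraction of the variables. Consequently, such problems on planar graphs and lattices have exact semidefinite programs (SDPs) of linear size, despite unbounded treewidth. We also prove two converses. Among graph classes of bounded degree, size-independent exactness holds precisely for the fractionally treewidth-fragile ones. In the unconstrained case, the worst-case degree is $\exp(\Theta(\sqrt\kappa))$.

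## 1. Introduction

Large problems in estimation and planning are assembled from many small factors. Correlatively sparse SOS relaxations [2, 3] exploit this structure by assigning a few semidefinite blocks to each clique of interacting variables. Nezvadovitz and Rosen [1] recently built these relaxations from samples, coupling the cliques through separator polynomials. At a given degree, their block sizes and sample counts depend only on the cliques. They report small optimality gaps with thousands of variables, and low degrees also perform well in trajectory optimization [4].

The degree itself is the missing part of this account. If certifying optimality required the degree to grow with the number of cliques, the blocks would grow too. This is a real concern, because an approximation error made at every separator accumulates across the problem. A finite convergence theorem for each individual instance does not address it.

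A second concern is the running intersection property (RIP), on which the usual convergence theory rests. Enforcing RIP on a square grid with $n$ variables creates cliques of order $\sqrt n$. The occurrence-set routing of [1] avoids this fill-in and gives valid bounds, but it comes with no guarantee of tightness.

We resolve both concerns for well-conditioned problems. The key step is to construct an approximate certificate whose error at each factor is proportional to the squared distance of that factor's variables from the minimizer. Quadratic growth then absorbs all the errors at once, however many there are.

### 1.1 Related Work

For the dense hierarchy, Marshall [5] and Nie [6] proved finite convergence under second-order optimality conditions. The recent effective bounds in [7] depend on the number of variables. Cifuentes, Agarwal, Parrilo, and Thomas [8] showed that exactness of an SDP relaxation persists under small perturbations of a suitably regular instance.

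For the sparse hierarchy, Nie, Qu, Tang, and Zhang [9] characterized tightness by the existence of suitable polynomial transfers between cliques. Their sufficient conditions include convexity and finite local feasible sets. Kojima, Kim, and Arima [10] pass from local to global exactness for quadratic programs whose cliques meet in single nodes. Convergence rates under RIP were proved in [11] and are reviewed in [12]. To our knowledge, no earlier result gives a size-independent exactness degree for general nonconvex polynomial programs under a conditioning hypothesis.

Our treatment of large treewidth uses Baker's shifting technique [13], in the fractional form of Dvořák [14]. For finite domains, this technique yields approximation schemes through Sherali–Adams relaxations [15] and exact algorithms for stable planar independent-set instances [16].

Our main construction transfers the IMS localization formula of mathematical physics [17] from position to the logarithm of each variable's magnitude. Splitting a certificate into parts near and far from a minimizer appears in Bach and Rudi [18]. Here the split is made separately in every coordinate, which preserves sparsity. Other borrowed tools are credited where they are used.

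### 1.2 Contribution Outline

Section 2 fixes the problem class and defines the condition number. We then proceed as follows.

- In Section 3, we construct exact sparse certificates of size-independent degree for polynomials with quadratic growth on a cube. The cliques must satisfy RIP, but a variable may lie in arbitrarily many of them.
- In Section 4, we replace RIP by an approximate version, which planar graphs and lattices satisfy with cliques of bounded size.
- In Section 5, we include equalities, inequalities, and discrete variables. This gives the main result, **Theorem 5.1**.
- In Section 6, we show that exactness survives noise of a size-independent magnitude in every factor. This requires bounded overlap, polynomial graph growth, and uniformly independent active constraints.
- In Section 7, we show that the dependence on $\kappa$ is sharp in the unconstrained case, and that the graph condition is necessary for classes of bounded degree.

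These results concern scaling. The constants are large, and we do not claim exactness at the particular degrees used in [1].

### 1.3 Notation

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, and $x_C$ for the subvector indexed by $C$. For a polynomial $p$, the sum of the absolute values of its coefficients is $|p|_1$, and its homogeneous quadratic part is $p^{(2)}$. Constants $c,c'$ may change from line to line. They never depend on the problem size.

## 2. Foundation

### 2.1 Sparse Problems

We study

$$
f^*=\min_{x\in\mathcal F}f(x),\qquad f=\sum_{k\in\mathcal O}f_k,
$$

$$
\mathcal F=\{x\in\mathbb R^n: |x|_\infty\le\tfrac13,\ \ g_k(x)\ge0\ (k\in\mathcal G),\ \ h_k(x)=0\ (k\in\mathcal H)\}.
$$

The index sets are disjoint, and we call the $M$ polynomials $f_k,g_k,h_k$ *factors*. Factor $k$ depends only on the variables in its *scope* $S_k$. Throughout, each scope has at most $s$ variables, each factor has degree at most $\delta\ge2$ and coefficient norm at most one, and each variable lies in some scope. Scopes may repeat. The bound $1/3$ is a choice of units, and discrete variables are encoded by equalities.

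We measure displacement by

$$
\|u\|^2:=\sum_k|u_{S_k}|^2=\sum_i m_iu_i^2,
$$

where $m_i$ counts the scopes containing $i$. When the $m_i$ are bounded, this is equivalent to the Euclidean norm. A pose shared by all measurements receives a correspondingly large weight.

### 2.2 Sparse Certificates

Let $C_1,\dots,C_K$ be cliques of at most $w$ variables, and assign each factor to a clique containing its scope. For $2d\ge\delta$, let $\mathcal Q_d$ be the cone generated by the terms

$$
\sigma,\qquad \sigma\,(\tfrac19-x_i^2),\qquad \sigma g_k,\qquad p\,h_k
$$

of degree at most $2d$. Each term belongs to one clique $C$: here $\sigma,p\in\mathbb R[x_C]$, $\sigma$ is SOS, $i\in C$, and the constraint is assigned to $C$.

Let $\beta_d$ be the value of the separated sample-based SDP of [1, Section 5.1], with locally poised samples and with the variable bounds included in every clique. The separator construction there gives

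$$
f-\beta\in\mathcal Q_d\quad\Longrightarrow\quad\beta\le\beta_d\le f^*, \tag{2.1}
$$

for any ambient variety and with or without RIP. A dual feasible solution defines a normalized linear functional $\mathcal E$ on sums of clique polynomials of degree at most $2d$, and $\mathcal E$ is nonnegative on $\mathcal Q_d$. The traditional sparse hierarchy has the same properties, so our results apply to it as well.

The cliques satisfy *RIP* if they can be ordered so that each meets the union of its predecessors inside a single predecessor. We use two classical consequences.

**Lemma 2.1 (Clique Decomposition).** *Suppose the cliques satisfy RIP.*

1. *A sum of clique functions that is nonnegative on a finite product set is, on that set, a sum of nonnegative clique functions.*
2. *A positive semidefinite sum of clique quadratic forms is a sum of squares of linear forms, each supported on one clique.*

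The first statement is dynamic programming: minimize the last function over its private variables, transfer the minimum to the predecessor, and repeat. The second is the theorem of Agler, Helton, McCullough, and Rodman [19].

### 2.3 Conditioning

For multipliers $\lambda$ and a penalty $\kappa\ge1$, Rockafellar's augmented Lagrangian [20] is

$$
\mathcal L=f-\sum_{k\in\mathcal H}(\lambda_kh_k-\kappa h_k^2)-\sum_{k\in\mathcal G}\psi_k(g_k),\qquad \psi_k(t):=\max_{t'\le t}\,(\lambda_kt'-\kappa t'^2).
$$

**Definition 2.2.** A point $z\in\mathcal F$ is *$\kappa$-conditioned with defect $\Delta\ge0$* if there are multipliers with $|\lambda_k|\le\kappa$ such that:

- **(a)** $\nabla f(z)=\sum_{\mathcal G}\lambda_k\nabla g_k(z)+\sum_{\mathcal H}\lambda_k\nabla h_k(z)$.
- **(b)** For each $k\in\mathcal G$, either $g_k(z)=0$ and $\lambda_k\ge1/\kappa$, or $g_k(z)\ge1/\kappa$ and $\lambda_k=0$.
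- **(c)** $\mathcal L(x)\ge f(z)+\|x-z\|^2/\kappa-\Delta$ whenever $|x-z|_\infty\le1$.

Since $\mathcal L\le f$ on $\mathcal F$, zero defect makes $z$ the unique global minimizer. We then call $z$ a *$\kappa$-conditioned minimizer*. No convexity is assumed, and there may be exponentially many other local minima. A positive defect allows ties and near-ties. The variable bounds may be listed among the $g_k$ when they are needed for (a) or (c).

The definition quantifies familiar hypotheses.

**Proposition 2.3.**

1. *Suppose the bounds are listed among the $g_k$. A unique global minimizer satisfying the KKT conditions, strict complementarity, and second-order sufficiency is $\kappa$-conditioned for some finite $\kappa$.*
2. *Suppose (a) and (b) hold with constant $\kappa_0$, with $|\lambda_k|\le\kappa_0$ and no active inequality. Suppose also that $f(y)\ge f(z)+\|y-z\|^2/\kappa_0$ on $\mathcal F$, and that each $x$ with $|x-z|_\infty\le1$ has a feasible $y$ satisfying*
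$$
\|x-y\|^2\le\kappa_0\Big(\sum h_k(x)^2+\sum\min\{g_k(x),0\}^2\Big).
$$
*Then $z$ is a $\kappa$-conditioned minimizer, with $\kappa$ depending only on $s,\delta,\kappa_0$.*

*Proof.* For the first statement, Finsler's lemma makes $\nabla^2\mathcal L(z)$ positive definite for large $\kappa$. This gives quadratic growth on a neighborhood of $z$. As $\kappa$ grows further, $\mathcal L$ increases pointwise to $f$ on $\mathcal F$ and to $+\infty$ elsewhere. By compactness, it eventually exceeds $f(z)$ by a positive constant on the rest of the cube.

For the second, let $\ell=f-f(z)-\sum\lambda_kh_k$. Its gradient vanishes at $z$, and its Hessian on the cube is bounded by a constant relative to $\|\cdot\|$. Hence

$$
\ell(x)\ge\ell(y)-c\|y-z\|\|x-y\|-c\|x-y\|^2\ge\frac{\|x-z\|^2}{4\kappa_0}-c'\|x-y\|^2 .
$$

A penalty $\kappa\ge\max\{4,c'\}\kappa_0$ absorbs the last term. ∎

## 3. Splitting Amplitudes

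We first treat a polynomial on $[-1,1]^n$ with a critical point at the origin. Lemma 2.1 offers exact decompositions for variables on a grid and for quadratic forms. A grid is adequate when a coordinate is far from zero, and a quadratic model is adequate when it is close. Both situations occur within a single point, so we divide each coordinate between them.

Let $\mathcal T_D(C)$ be the cone generated by the polynomials $q^2\prod_{i\in J}(1-u_i^2)$, where $J\subseteq C$ and $q\in\mathbb R[u_C]$ has degree at most $D$ in each variable. By the Markov–Lukács theorem, it contains every product $\prod_{i\in C}p_i(u_i)$ whose factors have degree at most $D$ and are nonnegative on $[-1,1]$. Write $\mathcal T_D$ for the sum of these cones over the cliques.

Fix $N\ge1$ and put $\eta=(\delta N)^{-2}$. For a scalar $u\in[-1,1]$, define the angle

$$
\phi(u)=\frac\pi2\min\Big\{1,\ \max\Big\{0,\ \frac1N\log\frac{\eta}{|u|}\Big\}\Big\},\qquad\phi(0)=\frac\pi2 .
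$$

As functions of $u^2\in[0,1]$, both $\sin\phi$ and $\cos\phi$ have Lipschitz constant at most $e^{2N}/\eta^2$. Let $a(u)$ and $b(u)$ be their respective Bernstein polynomials in $u^2$, of degree $j=\lceil e^{4N}\eta^{-6}\rceil$. These take values in $[0,1]$ and have uniform error at most $\eta$. Since $b(0)=0$, we also have $b(u)\le1-(1-u^2)^j\le ju^2$.

The small and large parts of $u$ are $A(u)=u\,a(u)$ and $B(u)=u\,b(u)$. Considering $|u|\le\eta$ and $|u|\ge\eta$ separately gives

$$
|A|\le\eta,\qquad|B-u|\le\eta,\qquad|B|\le|u|. \tag{3.1}
$$

Next we round the large part to a grid. Let $Y$ be the average of $R=\lceil j/\eta\rceil$ independent variables, each equal to $\pm1$ with probabilities $b(u)(1\pm u)/2$ and to zero otherwise. Then

$$
\mathbb EY=B,\qquad\operatorname{Var}Y\le b(u)/R\le\eta u^2. \tag{3.2}
$$

Each probability $\Pr(Y=y)$ is a polynomial in $u$ that is nonnegative on $[-1,1]$. Its degree is at most $R(2j+1)\le e^{cN}$, where $c$ depends only on $\delta$.

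Apply these constructions independently to every coordinate. For a polynomial $p$ without constant or linear terms, set

$$
\mathcal Rp:=\mathbb E\,p(Y)+p^{(2)}(A).
$$

The map $\mathcal R$ is linear and introduces no new variables into a term.

**Lemma 3.1 (Relative Error).** *If $2\le|\alpha|\le\delta$ and $u^\alpha$ has support $J$, then*

$$
|\mathcal Ru^\alpha-u^\alpha|\le4N^{-2}|u_J|^2\quad\text{on }[-1,1]^n .
$$

*Proof.* Replace $Y_i$ by $B_i$ one coordinate at a time. Taylor's theorem and (3.2) give

$$
|\mathbb EY^\alpha-B^\alpha|\le\eta\sum_i\binom{\alpha_i}2u_i^2 .
$$

If $|\alpha|\ge3$, replacing one factor at a time and using (3.1) gives $|B^\alpha-u^\alpha|\le\delta\eta|u_J|^2$. The total error is then at most $2\delta^2\eta|u_J|^2=2N^{-2}|u_J|^2$.

Now let $u^\alpha=u_iu_l$, allowing $i=l$. The quantity $B_iB_l+A_iA_l$ is within $4\eta|u_iu_l|$ of $u_iu_l\cos(\phi(u_i)-\phi(u_l))$. For $u_iu_l\ne0$,

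$$
|u_iu_l|\big(1-\cos(\phi(u_i)-\phi(u_l))\big)\le\frac{\pi^2}{8N^2}|u_iu_l|\log^2\Big|\frac{u_i}{u_l}\Big|\le\frac{\pi^2}{8N^2}\big(|u_i|-|u_l|\big)^2,
$$

because the geometric mean is at most the logarithmic mean. The total error is at most $(5\eta+2N^{-2})|u_J|^2\le4N^{-2}|u_J|^2$. ∎

We must turn this pointwise bound into a certificate. The next lemma does so for a bounded number of variables, using the polynomial kernel method [21, 22].

**Lemma 3.2 (Local Certificate).** *Let $|J|\le s$, and let $p\in\mathbb R[u_J]$ have degree at most $t\ge2$ in each variable. If $|u_J|^2\le p\le3|u_J|^2$ on the cube, then $p\in\mathcal T_D(J)$ for some $D\le t^{c}$, where $c$ depends only on $s$.*

*Proof.* Write $u$ for $u_J$. Taylor's formula gives $p=u^\top Q(u)u$, where

$$
Q(u)=\int_0^1(1-\tau)\nabla^2p(\tau u)\,d\tau,\qquad Q(0)\succeq I .
$$

By Markov's inequality, the norm and Lipschitz constant of $Q$ on the cube are bounded by some $\Gamma$ with $1\le\Gamma\le t^c$. Put

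$$
\widetilde Q=Q+16\Gamma^4\big(|u|^2I-uu^\top\big),
$$

so that $p=u^\top\widetilde Qu$. If $|u|\le1/(2\Gamma)$, then $\widetilde Q\succeq Q\succeq I/2$. Otherwise, split any vector $v$ into components $v_1$ parallel and $v_2$ orthogonal to $u$. Then

$$
v^\top\widetilde Qv\ge|v_1|^2-2\Gamma|v_1||v_2|-\Gamma|v_2|^2+4\Gamma^2|v_2|^2\ge\tfrac12|v|^2 .
$$

Thus $\widetilde Q\succeq I/2$ on the whole cube.

Expand $\widetilde Q=\sum_\alpha Q_\alpha T_\alpha$ in product Chebyshev polynomials. There are at most $(t+1)^s$ coefficients, each of norm at most $t^c$. Obtain $\widehat Q$ by dividing each $Q_\alpha$ by $\prod_i(1-\alpha_i/D)$. For a suitable $D\le t^{c'}$, this changes the matrix by at most $1/2$ in norm, so $\widehat Q\succeq0$ on the cube.

The Fejér kernel $\mathcal K(u,y)=1+2\sum_{l=1}^{D-1}(1-l/D)T_l(u)T_l(y)$ is nonnegative on $[-1,1]^2$. Integration against the product Chebyshev probability measure $\mu$ gives

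$$
p(u)=\int u^\top\widehat Q(y)u\,\prod_{i\in J}\mathcal K(u_i,y_i)\,d\mu(y).
$$

Every integrand belongs to $\mathcal T_D(J)$, and Gaussian quadrature replaces the integral by a finite positive combination. ∎

Now consider a polynomial $F=\sum_kF_k$ satisfying, for some $\Lambda\ge1$,

$$
\begin{gathered}
F_k\in\mathbb R[u_{S_k}]\text{ has only monomials of degrees }2,\dots,\delta,\qquad|F_k|_1\le\Lambda,\\
F(u)\ge\|u\|^2-\Delta\quad\text{on }[-1,1]^n .
\end{gathered} \tag{3.3}
$$

**Theorem 3.3 (Size-Independent Positivstellensatz).** *Suppose that $F$ satisfies (3.3) and the cliques satisfy RIP. Then $F+2\Delta\in\mathcal T_D$ for some $D\le\exp(c\sqrt\Lambda)$, where $c$ depends only on $s$ and $\delta$.*

*Proof.* Take $N=4\sqrt{\Lambda+s}$, and let $G_k=F_k-\frac12|u_{S_k}|^2$ and $G=\sum_kG_k$. Then

$$
F+2\Delta=\sum_k\Big(\tfrac12|u_{S_k}|^2+G_k-\mathcal RG_k\Big)+\big(\mathbb EG(Y)+\Delta\big)+\big(G^{(2)}(A)+\Delta\big).
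$$

We show that all three parts lie in $\mathcal T_D$ with $D\le e^{cN}$.

*The errors.* By Lemma 3.1, both polynomials

$$
8N^{-2}|u_J|^2\pm(\mathcal Ru^\alpha-u^\alpha)
$$

lie between $4N^{-2}|u_J|^2$ and $12N^{-2}|u_J|^2$ on the cube. Lemma 3.2 places them in $\mathcal T_D(J)$. Since $8N^{-2}|G_k|_1\le\frac12$, the $k$th error term is a nonnegative combination of these polynomials and squares $u_i^2$.

*The large amplitudes.* The function $G+\Delta$ is nonnegative on the grid of values of $Y$. Lemma 2.1 writes it there as $\sum_C\gamma_C(y_C)$ with $\gamma_C\ge0$. By independence,

$$
\mathbb EG(Y)+\Delta=\sum_C\sum_{y_C}\gamma_C(y_C)\prod_{i\in C}\Pr(Y_i=y_i)\in\mathcal T_D .
$$

*The small amplitudes.* If $\Delta=0$, then $G^{(2)}$ is positive semidefinite and Lemma 2.1 applies directly. For general $\Delta$, we use truncated Gaussian rounding as in [23]. Let $X\succeq0$ satisfy $X_{ii}\le\eta^2$. Draw $\xi\sim N(0,X)$, and let $\bar\xi$ be its coordinatewise truncation to the cube.

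Truncation changes a quadratic monomial with support $J$ by at most $|\xi_J|_\infty^3$. The same quantity bounds any higher monomial with support $J$ at $\bar\xi$. Moreover, $\mathbb E|\xi_i|^3\le2\eta X_{ii}$. Applying (3.3) at $\bar\xi$ therefore gives

$$
\mathbb EG^{(2)}(\xi)\ge-\Delta+\big(\tfrac12-2\eta(\Lambda+s)\big)\mathbb E\|\xi\|^2\ge-\Delta .
$$

The SDP that minimizes the left side over such $X$ is strictly feasible. By duality, there are $\theta_i\ge0$ such that $\eta^2\sum\theta_i\le\Delta$ and $G^{(2)}(v)+\sum\theta_iv_i^2$ is positive semidefinite. Now write

$$
G^{(2)}(A)+\Delta=\Big(G^{(2)}(A)+\sum_i\theta_iA_i^2\Big)+\sum_i\theta_i(\eta^2-A_i^2)+\Big(\Delta-\eta^2\sum_i\theta_i\Big).
$$

The first term is a sum of clique squares by Lemma 2.1. The second lies in $\mathcal T_D$ by (3.1), and the third is a nonnegative constant. ∎

## 4. Avoiding Chordal Completion

The proof above uses RIP only through Lemma 2.1. Quadratic growth leaves enough slack to fix a few variables at zero, so it suffices to have RIP on those that remain.

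**Definition 4.1.** The cliques satisfy *$\varepsilon$-RIP* if there is a random set $Z$ of variables with two properties. First, $\Pr(i\in Z)\le\varepsilon$ for every $i$. Second, for every outcome, some family of subsets of the cliques satisfies RIP and contains each $S_k\setminus Z$ within one of its members.

The family may depend on $Z$. Ordinary RIP implies $\varepsilon$-RIP for every $\varepsilon\ge0$.

**Theorem 4.2 (Approximate Running Intersection).** *Theorem 3.3 remains true under $\varepsilon$-RIP, provided that $\varepsilon\le1/(4s\Lambda)$.*

*Proof.* Obtain $\widetilde F_k$ from $F_k$ by dividing each coefficient by the probability that $Z$ misses the support of its monomial. This probability is at least $1-s\varepsilon$. Hence

$$
|\widetilde F_k-F_k|_1\le2s\varepsilon\Lambda\le\tfrac12 .
$$

Every monomial involved is bounded on the cube by $|u_{S_k}|^2$. So $\widetilde F=\sum\widetilde F_k$ satisfies $\widetilde F\ge\frac12\|u\|^2-\Delta$ there. By construction, we also have the polynomial identity

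$$
F=\mathbb E_Z\big[\widetilde F|_{u_Z=0}\big].
$$

For every outcome, $2\widetilde F|_{u_Z=0}$ satisfies (3.3) with scopes $S_k\setminus Z$, coefficient bound $3\Lambda$, and defect $2\Delta$. Theorem 3.3 gives $\widetilde F|_{u_Z=0}+2\Delta\in\mathcal T_D$. Averaging over $Z$ finishes the proof. ∎

To describe examples, say that a problem *lives on a graph with site size $r$* if its variables are distributed over the vertices, at most $r$ to a vertex, and the vertices meeting any one scope are pairwise adjacent. Below, a set of vertices stands for its variables, and the scopes are always included among the cliques.

**Lattices.** Let the sites lie in $\mathbb Z^\nu$, with diagonal neighbors allowed, and take as cliques all occupied boxes of side $\ell$. Choose a residue modulo $\ell$ uniformly and delete every site having a coordinate with that residue. What remains splits into noninteracting boxes. Thus $(\nu/\ell)$-RIP holds, with $O(n)$ boxes for fixed $\ell$ and $\nu$.

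**Planar graphs.** Delete the breadth-first layers in a uniformly chosen residue class modulo $\ell$. The remaining graph has treewidth at most $3\ell$ [13, 24]. The bags of the $\ell$ resulting tree decompositions give $O(\ell n)$ cliques of size $O(r\ell)$ satisfying $(1/\ell)$-RIP.

More generally, a class of graphs is *fractionally treewidth-fragile* [14] if, for each $\varepsilon>0$, there is a treewidth bound with the following property. Every graph in the class has a random vertex set that contains each vertex with probability at most $\varepsilon$ and whose deletion always meets the bound. We call such classes *fragile*. Taking all the resulting bags as cliques gives $\varepsilon$-RIP with bounded clique size.

## 5. Absorbing Constraints

It remains to pass from the augmented Lagrangian to a polynomial satisfying (3.3). Equalities already contribute polynomial terms. For inequalities, we replace each $\psi_k(g_k)$ by an SOS multiple of $g_k$.

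**Theorem 5.1 (Size-Independent Exactness).** *For all $s,\delta,\kappa$ there is an $\varepsilon>0$, and for every $w$ there is a degree $d=d(s,\delta,\kappa,w)$, with the following property. Suppose that the cliques have size at most $w$ and satisfy $\varepsilon$-RIP, and that $z$ is $\kappa$-conditioned with defect $\Delta$. Then*

$$
f-f(z)+2\Delta-\frac{\|x-z\|^2}{4\kappa}\in\mathcal Q_d . \tag{5.1}
$$

*Consequently $f(z)-2\Delta\le\beta_d\le f^*$. If $\Delta=0$, the relaxation is exact and every optimal dual solution has first moments equal to $z$. If there are no constraint factors, one can take $d\le\exp(c\sqrt\kappa)$, where $c$ depends only on $s,\delta,w$.*

*Proof.* Put $u=x-z$ and $\Gamma=2^\delta$. In the variables $u$, each factor has coefficient norm at most $\Gamma$. On the cube $|u|_\infty\le1$, this gives $|g_k|\le\Gamma$ and $|g_k-g_k(z)|\le\Gamma|u_{S_k}|$. Let

$$
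q=\lceil\Gamma^3\kappa^3\rceil,\qquad\theta=2q/\Gamma\ge2\Gamma^2\kappa^3,\qquad E(t)=(1-t/\Gamma)^{2q}.
$$

Then $E(t)\ge1+\theta|t|$ for $t\le0$, and $E(t)\le e^{-\theta t}$ for $0\le t\le\Gamma$. Define the SOS multipliers

$$
\sigma_k=\begin{cases}\lambda_kE(g_k)&\text{if }g_k(z)=0,\\ (g_k-g_k(z))^2E(g_k)&\text{otherwise.}\end{cases}
$$

We claim that on the cube,

$$
\sigma_kg_k\le\psi_k(g_k)+|u_{S_k}|^2/(2\kappa). \tag{5.2}
$$

Write $t=g_k(x)$. First suppose the constraint is active at $z$, so that $\theta\ge2\kappa/\lambda_k$.

- If $t\le0$, then $\lambda_ktE(t)\le\lambda_kt-\kappa t^2=\psi_k(t)$.
- If $0\le t\le\lambda_k/(2\kappa)$, the same bound follows from $E(t)\le(1+2\kappa t/\lambda_k)^{-1}\le1-\kappa t/\lambda_k$.
- For larger $t$, we have $\lambda_ktE(t)\le\lambda_k/(2\theta)\le\lambda_k^2/(4\kappa)=\psi_k(t)$.

Next suppose the constraint is inactive. If $t\le0$, condition (b) gives $\sigma_kg_k\le-\theta t^2/\kappa^2\le\psi_k(t)$. If $t\ge0$, then $\psi_k(t)=0$ and $\sigma_kg_k\le\Gamma^2|u_{S_k}|^2/\theta$. This proves (5.2).

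By (c) and (5.2), the polynomial

$$
F=f-f(z)-\sum_{\mathcal G}\sigma_kg_k-\sum_{\mathcal H}(\lambda_k-\kappa h_k)h_k \tag{5.3}
$$

is at least $\|u\|^2/(2\kappa)-\Delta$ on the cube. By (a) and (b), its value and gradient vanish at $u=0$. We may therefore delete the constant and linear terms from every summand without changing $F$. Then $4\kappa F-\|u\|^2$ satisfies (3.3) with defect $4\kappa\Delta$, and with degree and coefficient bounds depending only on $s,\delta,\kappa$. Theorem 4.2 yields

$$
F+2\Delta-\|u\|^2/(4\kappa)\in\mathcal T_D,
$$

with $\varepsilon$ and $D$ depending only on these parameters. Without constraint factors, the degree remains $\delta$ and $\Lambda=O(\kappa)$, so $D\le\exp(c\sqrt\kappa)$.

We next convert this into a certificate in $\mathcal Q_d$. Each product $\prod_{i\in J}(1-u_i^2)$ is strictly positive on $[-\frac23,\frac23]^J$. By Putinar's theorem [25], it is an SOS combination of $1$ and the polynomials $\frac49-u_i^2$ for $i\in J$, with degree depending only on $|J|\le w$. Also,

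$$
\tfrac49-u_i^2=2(\tfrac19-x_i^2)+2(\tfrac19-z_i^2)+(x_i+z_i)^2 .
$$

Thus $\mathcal T_D\subseteq\mathcal Q_{wD+c(w)}$. Adding back the constraint terms in (5.3) proves (5.1), and (2.1) gives the bounds on $\beta_d$.

Finally, apply a dual feasible functional $\mathcal E$ to (5.1). Its first moments $\bar x=\mathcal E[x]$ satisfy

$$
\|\bar x-z\|^2\le\mathcal E\big[\|x-z\|^2\big]\le4\kappa\big(\mathcal E[f]-f(z)+2\Delta\big).
$$

Evaluation at $z$ is dual feasible, so $\mathcal E[f]\le f(z)$ at an optimum. Hence $\bar x=z$ when $\Delta=0$. ∎

The point $z$ enters only the proof. The SDP is constructed without knowing it.

**Corollary 5.2 (Linear Size).** *Fix $s,\delta,\kappa,r$. Consider problems with a $\kappa$-conditioned minimizer that live, with site size $r$, on graphs of bounded treewidth, on planar graphs, or on lattices of fixed dimension. Each has an exact separated SDP with blocks of bounded size and $O(M)$ variables and equations.*

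*Proof.* Choose $\varepsilon$ from Theorem 5.1, and use a tree decomposition or the cliques of Section 4. There are $O(M)$ cliques, and both $w$ and $d$ are bounded. After pruning, each clique has boundedly many sample equations [1, Section 6]. Occurrence-set routing uses at most one separator coefficient for each occurrence of a monomial in a clique. ∎

## 6. Tolerating Noise

In estimation, every factor is perturbed, so the total perturbation grows with the problem. A useful stability theorem should therefore restrict only the noise in each factor. We obtain one by combining Section 5 with the decay of inverses of banded matrices [26, 27].

Distances below refer to the graph that joins two variables when they share a scope.

**Theorem 6.1 (Uniform Stability).** *Suppose that each variable lies in at most $\nu$ scopes and each ball of radius $t$ contains at most $\nu(1+t)^\nu$ variables. Let $z$ be a $\kappa$-conditioned minimizer with $|z|_\infty\le\frac14$. Suppose that the Jacobian $J$ of the equalities and active inequalities at $z$ satisfies $JJ^\top\succeq I/\kappa$.*

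*There are $\eta,\varepsilon>0$ depending only on $s,\delta,\kappa,\nu$, and a degree $d$ depending also on $w$, with the following property. Add to each factor any polynomial on its scope of degree at most $\delta$ and coefficient norm at most $\eta$. Then the perturbed relaxation is exact at degree $d$, for all cliques of size at most $w$ satisfying $\varepsilon$-RIP.*

*Proof.* Let $H$ be the Hessian of the ordinary Lagrangian at $z$. Condition (c) gives $H+2\kappa J^\top J\succeq2I/\kappa$. Thus $H$ is uniformly positive definite on $\ker J$, while $H$, $J$, and a right inverse of $J$ have bounded norms. It follows that the KKT matrix

$$
W=\begin{pmatrix}H&-J^\top\\-J&0\end{pmatrix}
$$

and its inverse have bounded spectral norms.

Put $\omega=\|W\|_2^2$ and expand

$$
W^{-1}=\omega^{-1}\sum_{t\ge0}W(I-W^2/\omega)^t .
$$

The spectral norms of the terms decay geometrically at a uniform rate. The $t$th term has at most $c(1+t)^\nu$ nonzero entries in each row. Hence $W^{-1}$ is also uniformly bounded as an operator for the maximum norm.

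Let $\widetilde\Xi(x,\lambda)=0$ be the perturbed KKT equations for the same active set. In the maximum norm, $\widetilde\Xi(z,\lambda)$ has size at most $c\eta$. Its derivative there is within $c\eta$ of $W$ and is uniformly Lipschitz nearby. For small $\eta$, the map $v\mapsto v-W^{-1}\widetilde\Xi(v)$ is therefore a contraction of a ball of radius $c'\eta$ around $(z,\lambda)$. At its fixed point $(\tilde z,\tilde\lambda)$, the point $\tilde z$ is feasible and the active inequality multipliers remain positive.

Form $\widetilde F$ as in (5.3) from the perturbed data, using the same $E$ and the coordinates $u=x-\tilde z$. Its constant and linear parts vanish. After these are deleted from each summand, the summands differ from those of $F$ by at most $c\eta$ in coefficient norm. On the cube, for small $\eta$,

$$
\widetilde F\ge F-c\eta\|u\|^2\ge\|u\|^2/(4\kappa).
$$

Apply Theorem 4.2 to $4\kappa\widetilde F$ and convert the certificate as in Theorem 5.1. This certifies the objective value at the feasible point $\tilde z$. ∎

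For example, consider nonlinear smoothing over a horizon $T$, with

$$
f=\sum_t|x_{t+1}-\Phi_t(x_t)-a_t|^2+\sum_t|\Psi_t(x_t)-b_t|^2 .
$$

Let the state dimension be fixed and the polynomial data be uniformly bounded and scaled as in Section 2.1. Suppose the noise-free data fit a trajectory $z$ with $|z|_\infty\le\frac14$ exactly. Suppose also that the model is uniformly observable: on the cube around $z$, the terms inside each window of some fixed length dominate a fixed positive multiple of the squared state error in that window.

Summing over windows gives (c) with $\kappa$ independent of $T$. Theorem 6.1 then supplies a single degree, and a single positive bound on the noise in $a_t$ and $b_t$, that guarantee exactness for every horizon.

## 7. Establishing Limits

Both converses use problems with no constraint factors and with $z=0$ and $f^*=0$. The ambient variety is then $\mathbb R^n$, so the sampled equations are polynomial identities. Exactness at degree $d$ implies

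$$
f=\sum_Cp_C(x_C),\qquad\deg p_C\le2d+2,\qquad p_C\ge0\text{ on }[-\tfrac13,\tfrac13]^C . \tag{7.1}
$$

Indeed, $f-\beta$ has such a decomposition for every $\beta<0$. Its summands lie between $0$ and $f-\beta$ on the box, so a subsequence converges as $\beta\uparrow0$.

### 7.1 Dependence on Conditioning

The construction in Section 3 spreads over about $\sqrt\kappa$ amplitude scales. A chain that doubles its amplitude at each step shows that so many scales can be necessary.

**Theorem 7.1 (Degree Lower Bound).** *For every sufficiently large $\kappa$, there is a problem with $s=2$, $\delta=4$, no constraint factors, and a $\kappa$-conditioned minimizer, whose relaxation on a chain of two-variable cliques is exact only if $d\ge\exp(c\sqrt\kappa)$. Here $c>0$ is absolute.*

*Proof.* The polynomial

$$
\tfrac14(a-b)^2+a^2(4a-1)^2+b^2(4b+1)^2
$$

vanishes only at the origin, where its Hessian is positive definite. It is therefore at least $2\theta(a^2+b^2)$ on $[-1,1]^2$ for some $\theta\in(0,1)$. Put $V(a)=a^2(4a-1)^2-\theta a^2$.

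Take variables $x_{-N},\dots,x_N$, write $y_i=2^{N-|i|}x_i$, and define

$$
25f=\mathcal D+\frac{V(y_{-N})+V(-y_N)}N,\qquad\mathcal D=\sum_{i=-N}^{N-1}(y_{i+1}-y_i)^2 .
$$

For $i\ge0$, represent the $i$th term of $\mathcal D/25$ by $4^{N-i-1}$ copies of the factor $(x_{i+1}-2x_i)^2/25$. Treat the left half symmetrically. All factors have coefficient norm at most one, and $\|x\|^2\le2|y|^2$.

Let $a=y_{-N}$ and $b=y_N$. Since $\mathcal D\ge(a-b)^2/(2N)$, we have $25f\ge\mathcal D/2+\theta a^2/N$ on the cube. Also $y_i^2\le2a^2+4N\mathcal D$ for every $i$. Together these give $\|x\|^2\le1200N^2f/\theta$, so the origin is $(1200N^2/\theta)$-conditioned.

Suppose (7.1) holds for the consecutive pairs. Let $f_L$ and $f_R$ be the left and right halves of $25f$. Subtracting the left half of the certificate from $f_L$ leaves a polynomial $\tau$ in $y_0$ alone. It has degree at most $2d+2$ and satisfies

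$$
-f_R\le\tau(y_0)\le f_L\quad\text{on the box.}
$$

Setting all other variables to zero gives $|\tau(y_0)|\le y_0^2$ for $|y_0|\le2^N/3$. Hence $\tau=y_0^2q(y_0)$, where $\deg q\le2d$ and $|q|\le1$ on that interval.

Setting $y_i=\frac14$ for all $i\le0$ gives $q(\frac14)\le-\theta/N$. Setting $y_i=-\frac14$ for all $i\ge0$ gives $q(-\frac14)\ge\theta/N$. Markov's inequality now yields

$$
4\theta/N\le\max|q'|\le3(2d)^2/2^N .
$$

Thus $d^2\ge\theta2^N/(3N)$. Take $N=\lfloor\sqrt{\theta\kappa/1200}\rfloor$. ∎

### 7.2 Dependence on the Graph

For graphs of bounded degree, fragility is exactly the structure required by cliques of bounded size.

**Theorem 7.2 (Graph Characterization).** *For a class $\mathfrak G$ of finite graphs of maximum degree at most $\nu$, the following are equivalent.*

1. *$\mathfrak G$ is fragile.*
2. *For all $r,s,\delta,\kappa$ there are $w$ and $d$ such that every problem with site size $r$ on a graph in $\mathfrak G$, having a $\kappa$-conditioned minimizer, is exact at degree $d$ for some cliques of size at most $w$.*

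*If these conditions fail, there are fixed $r$ and $\kappa$ such that, for every $w$, some such problem is inexact at every degree for all cliques of size at most $w$. Its objective can be taken to be a strongly convex quadratic.*

*Proof.* Theorem 5.1 shows that the first condition implies the second. Now suppose that $\mathfrak G$ is not fragile.

*Step 1: small sets expand.* We claim that there is an $\epsilon>0$ with the following property. For every $W$, some $G\in\mathfrak G$ has a nonempty vertex set $U$ in which every subset $A$ with $|A|\le W$ sends at least $\epsilon|A|$ edges to $U\setminus A$. This is essentially known [15, 28], and we include the short argument.

Suppose the claim fails. Repeatedly removing small nonexpanding sets shows that, for each $\epsilon'>0$, every vertex set $U$ can be broken into components of uniformly bounded size by deleting at most $\epsilon'|U|$ vertices.

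Fix an integer $B\ge2$ and positive vertex weights summing to one. Delete every vertex having a neighbor at least $B$ times heavier, at a cost of at most $\nu/B$. Assign each vertex the level $\lfloor\log_B(\text{weight})\rfloor$, and delete the lightest residue class of levels modulo $B$, at a cost of at most $1/B$. Remaining neighbors differ by at most one level, so the weights within a remaining component differ by a factor of at most $B^B$. Break up these components with $\epsilon'=B^{-B-1}$, at a further cost of at most $1/B$.

By the minimax theorem, there is a random deletion set with marginals at most $(\nu+2)/B$ that leaves components of bounded size. Since $B$ is arbitrary, $\mathfrak G$ is fragile, a contradiction.

*Step 2: a graph of large girth with short edges.* We sample from a random walk, in the spirit of Kun [29]. Let $L$ be the Laplacian of $G[U]$, and put $P=I-L/(2\nu)\succeq0$. If $y$ has at most $W$ nonzero entries, applying expansion to the level sets of $y^2$ gives

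$$
\epsilon|y|^2\le\sum_{uv\in E(G[U])}|y_u^2-y_v^2|\le\sqrt{2\nu\,y^\top Ly}\;|y| .
$$

So every principal submatrix of $P$ of order at most $W$ has norm at most $\rho=1-\epsilon^2/(4\nu^2)$. Consequently $(P^t)_{uv}\le\rho^t$ whenever balls of radius $t$ have at most $W$ vertices.

Fix $R$ with $1600\rho^R\le\frac12$. It depends only on $\epsilon$ and $\nu$. Given $w$, put $g=8w^2$ and choose $W$ large enough that the last estimate holds for $t\le Rg$.

Join each pair $u\ne v$ in $U$ independently with probability $1600(P^R)_{uv}$. Every expected degree lies between $1599.5$ and $1600$. Delete all edges at vertices of degree above $6400$. By Markov's inequality, each sampled edge survives with conditional probability at least $\frac12$. The expected number of sampled cycles of length at most $g$ is at most

$$
\sum_{t=3}^g1600^t\operatorname{tr}P^{Rt}\le|U|/4 .
$$

Delete one edge from each such cycle. Some outcome is a graph $H$ on $U$ with maximum degree at most $6400$, girth greater than $g$, and at least $399|U|$ edges. Each edge of $H$ joins vertices at distance at most $R$ in $G[U]$.

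*Step 3: a quadratic form with no local decomposition.* Marcus, Spielman, and Srivastava [30] proved that a graph of maximum degree at most $k\ge2$ has a signed adjacency matrix whose largest eigenvalue is at most $2\sqrt{k-1}$. Choose such a matrix $\Sigma$ for $H$. Then

$$
q(y):=161|y|^2-y^\top\Sigma y\ge|y|^2 .
$$

Following the local correlation constructions of [31], define a symmetric matrix $X$ with diagonal entries $2$. If $u\ne v$ are at distance $t<g/2$ in $H$, let $X_{uv}$ be $2^{-t}$ times the product of the signs on their unique shortest path. Set all other entries to zero.

Every principal submatrix of $X$ of order at most $w$ is positive semidefinite. To see this, cluster its vertices by linking pairs at distance at most $w$ in $H$. Each cluster lies in a ball of radius $w^2$, which is a tree containing the relevant shortest paths. On the cluster, $X-I$ is therefore the covariance matrix of a tree-indexed Markov chain of signs. Entries between clusters have absolute row sums at most $w2^{-w}\le1$, so the remaining identity matrix absorbs them.

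However,

$$
\langle161I-\Sigma,\,X\rangle=322|U|-|E(H)|<0 .
$$

Thus $q$ is not a sum of positive semidefinite forms in at most $w$ variables each.

*Step 4: placing the problem on $G$.* For each $u\in U$, take a breadth-first tree $\mathsf T_u$ of its ball of radius $R$ in $G[U]$. Place a variable $x_{u,v}$ at each site $v$ of this tree. Orient the edges of $H$ arbitrarily, and consider

$$
161\sum_vx_{v,v}^2-2\sum_{(u,v)\in E(H)}\Sigma_{uv}\,x_{u,v}x_{v,v}+\Theta\sum_u\sum_{vv'\in E(\mathsf T_u)}(x_{u,v}-x_{u,v'})^2 .
$$

Write $y_u=x_{u,u}$ and $e_{u,v}=x_{u,v}-y_u$. The expression is at least $|y|^2-c|y||e|+c'\Theta|e|^2$, with positive constants depending only on $\nu$ and $R$. For a sufficiently large constant $\Theta$, it is uniformly positive definite. Each variable occurs in boundedly many factors. After normalization, we obtain a problem on $G$ whose site size and condition number do not depend on $w$.

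Suppose its relaxation were exact for cliques of size at most $w$. Every summand in (7.1) would vanish at the origin and hence have a positive semidefinite quadratic part. Substituting $x_{u,v}=y_u$ would then decompose $q$ into positive semidefinite forms in at most $w$ variables each, contradicting Step 3. ∎

## 8. Conclusion

For well-conditioned problems with bounded cliques and approximate running intersection, the degree needed for exactness is independent of problem size. Combined with the construction of [1], this gives exact SDPs of linear size on graphs of bounded treewidth, planar graphs, and lattices. On the last two, occurrence-set routing over bounded cliques makes chordal completion unnecessary.

The conditioning hypothesis is global and may be hard to verify in advance, although a zero gap can always be checked after solving. We have not determined the optimal dependence on $\kappa$ in the presence of constraints or under bounded overlap. We also do not know whether Theorem 7.2 extends to graphs of unbounded degree.
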